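# How Deep a Minimum Does Slow Stochastic Gradient Learning Reach?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottou (1991) suggested that the stochastic gradient algorithm

$$w_{t+1}=w_t-\epsilon_t\,(\nabla C(w_t)+\xi_t)$$

anneals when $\epsilon_t$ decreases slowly, and therefore reaches a very good minimum of the cost $C$. We determine how good this minimum must be.

Let $\kappa$ be the ratio between the supremum and the infimum of $|p|^{-2}\log E(e^{-p\cdot\xi})$. Consider a smooth confining cost with finitely many critical points, $m$ of which are local minima. Let the rates vary slowly and decrease no faster than $c/\log t$, with $c$ large. If $\kappa$ is finite, then almost surely all but a vanishing fraction of the iterations are spent near minima $b$ such that

$$S-C(b)\ \ge\ \kappa^{1-m}\,(S-\min C),$$

where $S$ is the level of the lowest pass from $b$ to a global minimum.

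In dimension at least two, the factor $\kappa^{1-m}$ is optimal for every law of additive noise with all exponential moments and a nonsingular covariance. Among these laws, only the isotropic Gaussians always select a global minimum. Each of the others selects the worst local minimum of some cost, and no fixed batch size prevents this.

## Résumé

Nous bornons la hauteur des minima près desquels un gradient stochastique lentement refroidi passe presque tout son temps. Pour un coût régulier à $m$ minima locaux, la fraction de profondeur garantie est $\kappa^{1-m}$, où $\kappa$, supposé fini, est le rapport des températures extrêmes du bruit. En dimension au moins deux, cette borne est optimale pour tout bruit additif non dégénéré ayant tous ses moments exponentiels.

**Keywords:** Stochastic gradient, Simulated annealing, Local minima, Lower bounds

## 1 Introduction

The usual convergence theorems for stochastic gradient descent bring the weights to the critical points of the cost, without saying which ones. A heuristic argument in (Bottou, 1991, section 4.2) goes further. It treats the learning rate as a temperature, lowered slowly enough to keep the weights in equilibrium. It concludes that a mild assumption on the examples should yield a very good minimum, deeper minima being more probable. The proof is left as an open question.

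Convergence to global minima is classical when the noise is isotropic and Gaussian, or is dominated by such a noise added on purpose (Chiang, Hwang and Sheu, 1987; Kushner, 1987; Gelfand and Mitter, 1991). Other noises behave differently. Heating one side of a barrier can reverse the populations of two wells (Landauer, 1975). Several examples show that gradient noise affects which minimum is selected (Ziyin et al., 2021; Shirokoff and Zaleski, 2024; Yang et al., 2026).

The closest work is (Azizian, Iutzeler, Malick and Mertikopoulos, 2024), which carries the theory of (Freidlin and Wentzell, 1984) over to stochastic gradient descent with a small constant rate. The time spent near each minimum is governed by an energy, obtained by minimizing an action over paths and then over spanning trees. This identifies the selected minimum once the variational problem has been solved for a given cost. We know of no earlier sharp bound on how high that minimum can be.

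This paper gives such a bound, for decreasing rates and for noises that may depend on the whole past. It also constructs costs showing that the bound is optimal for each nondegenerate law of additive noise with exponential moments, in dimension at least two.

Section 2 sets up the framework and defines the number $\kappa$. Section 3 computes it in a few cases. The theorems are stated in section 4 and proved in section 5.

## 2 Slow Stochastic Gradient

### 2.1 Framework

We study the algorithm

$$w_{t+1}=w_t-\epsilon_t\,(\nabla C(w_t)+\xi_t),\qquad w_t\in\mathbb R^d. \tag{1}$$

Write $E_t$ for the expectation given the past, including $w_t$. We always assume that there are finite constants $M(r)$ such that

$$E_t(\xi_t)=0,\qquad E_t(e^{r|\xi_t|})\le M(r)\quad\text{for all } r>0. \tag{2}$$

The noise is *additive with law* $\nu$ if the $\xi_t$ are independent draws from $\nu$. This corresponds to the loss $J(z,w)=C(w)+z\cdot w$, with examples $z$ drawn from $\nu$. We call $\nu$ *admissible* if it satisfies (2) and has a nonsingular covariance.

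A cost is *regular* if it is $C^2$ with a bounded Hessian, has finitely many critical points, and satisfies $C(w)\to\infty$ and $\liminf|\nabla C(w)|>0$ as $|w|\to\infty$.

A deterministic schedule is *slow with constant* $c>0$ if

$$\epsilon_t\downarrow0,\qquad \epsilon_{2t}/\epsilon_t\to1,\qquad \liminf\ \epsilon_t\log t>c. \tag{3}$$

This is our version of Bottou's quasi-static assumption. Some such condition is needed, because with square summable rates any attainable local minimum can trap the algorithm (Benaïm, 1999).

Under (3) the weights may cross barriers infinitely often. We therefore say that the algorithm *settles on* a finite set $\mathcal A$ if, with probability 1, every neighborhood $U$ of $\mathcal A$ satisfies

$$\frac1t\,\#\{s<t:\ w_s\in U\}\longrightarrow1 .$$

### 2.2 Temperature and depth

Let $\Lambda_t(p)=\log E_t(e^{-p\cdot\xi_t})$. For additive noise we drop the index $t$ and define

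$$\tau(p)=\frac{\Lambda(p)}{|p|^2},\qquad \kappa(\nu)=\frac{\sup_{p\ne0}\tau(p)}{\inf_{p\ne0}\tau(p)}\in[1,\infty]. \tag{4}$$

The product $\epsilon_t\tau(p)$ plays the role of a temperature on a slope of gradient $\tau(p)p$. Even a noise independent of $w$ thus has many temperatures, depending on the direction and the steepness of the slope.

Let $b$ be a local minimum. Its *pass* $S(b)$ is the least level $s$ such that the component of $\{C\le s\}$ containing $b$ also contains a global minimum. Let $m(b)$ be the number of local minima in that component. The *depth ratio* of $b$ is

$$q(b)=\frac{S(b)-C(b)}{S(b)-\min C}, \tag{5}$$

with $q(b)=1$ for a global minimum. Every other minimum has $0<q(b)<1$.

### 2.3 Variations

Averaging the gradient over a batch of $B$ independent examples replaces $\Lambda(p)$ by $B\Lambda(p/B)$, and hence $\tau(p)$ by $\tau(p/B)/B$. The number $\kappa$ *does not change*, although the averaged noise looks more Gaussian.

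A matrix gain $\epsilon_tQ$, with $Q$ symmetric positive definite, reduces to (1) in the variable $Q^{-1/2}w$, with noise $Q^{1/2}\xi_t$. Depth ratios are unaffected by this change of variable.

## 3 Examples

### 3.1 Gaussian noise

For a Gaussian law with covariance $\Sigma$, we have $\tau(p)=p^T\Sigma p/2|p|^2$, so $\kappa$ is the condition number of $\Sigma$. Conversely, $\kappa(\nu)=1$ means $\Lambda(p)=a|p|^2$, which forces $\nu=N(0,2aI)$.

### 3.2 Finite training sets

If $\nu$ is carried by a finite training set, then $\Lambda$ grows linearly and $\kappa(\nu)=\infty$.

Bounded noise still has comparable temperatures on gentle slopes. Suppose that $|\xi_t|\le R$ and that the conditional covariances have eigenvalues in $[\sigma_-^2,\sigma_+^2]$. For $|p|\le\eta/R$, exponential tilting changes probabilities, and hence variances, by a factor between $e^{-2\eta}$ and $e^{2\eta}$. Therefore

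$$\tfrac12e^{-2\eta}\sigma_-^2|p|^2\le\Lambda_t(p)\le\tfrac12e^{2\eta}\sigma_+^2|p|^2 .$$

Theorem 1 only requires such bounds on a bounded range of $p$.

### 3.3 Injected noise

Take a bounded additive noise and set $v=2\sup\tau$. Average it over batches of size $B$, and add an independent $N(0,\sigma^2I)$ vector. The resulting law has

$$\kappa=1+\frac{v}{B\sigma^2}.$$

For $d\ge2$, section 4 then shows that a depth ratio of $1/2$ is guaranteed on costs with $m\ge2$ minima exactly when $B\sigma^2\ge v/(2^{1/(m-1)}-1)$. This threshold grows linearly with $m$.

## 4 Convergence

### 4.1 Sufficient conditions

Given a regular cost, choose a level $S^*$ such that one component of $\{C\le S^*\}$ contains all the critical points. Let $\Omega$ be an open ball containing $\{C\le S^*\}$, and let $G=\sup_\Omega|\nabla C|$.

**Theorem 1** *Let $C$ be regular, let the noise satisfy (2), and let $a>0$ and $1\le\kappa<\infty$. Assume that*

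*i) $a|p|^2\le\Lambda_t(p)\le\kappa a|p|^2$ whenever $w_t\in\Omega$ and $|p|\le2G/a$;*

*ii) the schedule is slow with constant $4G\operatorname{diam}(\Omega)/a$.*

*Then, from every initial point, algorithm (1) settles on the set of local minima $b$ such that*

$$q(b)\ \ge\ \kappa^{1-m(b)}. \tag{6}$$

Assertion *i)* asks for no density, no continuity in $w$ and no Markov property. The constant in assertion *ii)* has not been optimized. Bound (6) involves neither the dimension nor the widths of the wells.

### 4.2 A matching construction

**Theorem 2** *Let $d\ge2$ and let $\nu$ be admissible. For every $m\ge2$, every $k$ with $1<k<\kappa(\nu)$, and every $c>0$, there is a regular cost $C$ with the following properties.*

*i) It is $C^\infty$, its derivatives of each order at least two are bounded, and its critical points are nondegenerate.*

*ii) It has exactly $m$ local minima $b_1,\dots,b_m$, with $C(b_1)>\dots>C(b_m)$ and $q(b_1)=k^{1-m}$.*

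*iii) With additive noise of law $\nu$ and any schedule that is slow with constant $c$, algorithm (1) settles on $\{b_1\}$ from every initial point.*

The algorithm thus moves to the worst local minimum even when it starts at the best one. For instance, Gaussian noise with condition number $1.01$ can settle on a minimum of depth ratio below $1\%$ in a cost with $500$ minima.

### 4.3 Consequences for the annealing analogy

Say that $\nu$ *guarantees* the ratio $q\in(0,1]$ for $m$ minima if the following holds. On every regular cost with at most $m$ local minima, and for every schedule that is slow with a large enough constant, the algorithm settles on the minima of depth ratio at least $q$. The two theorems and section 3.1 give:

**Corollary** *Let $d\ge2$, $m\ge2$, and let $\nu$ be admissible. Then $\nu$ guarantees the ratio $q$ for $m$ minima if and only if*

$$q\le\kappa(\nu)^{1-m}.$$

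*In particular, $\nu$ guarantees a global minimum if and only if it is an isotropic Gaussian. If $\nu$ has bounded support, it guarantees no positive ratio, even for two minima and whatever the fixed batch size.*

For Gaussian noise we also obtain the mode of convergence that is customary in simulated annealing.

**Theorem 3** *Let $C$ be regular. Assume that*

*i) given the past, $\xi_t$ has law $N(0,\Sigma(w_t))$, where $\Sigma$ is measurable with eigenvalues in $[2a,2\kappa a]$;*

*ii) $\epsilon_t=c/\log(t+2)$, with $c$ large enough in terms of $C$, $a$ and $\kappa$.*

*Then the distance from $w_t$ to the set of minima satisfying (6) tends to $0$ in probability. If $\Sigma$ is constant and $C$ is a cost constructed in Theorem 2 for this law, then $w_t\to b_1$ in probability.*

## 5 Proofs

We describe occupation times on an exponential scale and study them with test functions. This method comes from the viscosity approach to small noise problems (Evans and Ishii, 1985; Barron and Jensen, 1990). Balancing fluxes on this scale is in the spirit of (Connors and Kumar, 1989).

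Below, $A$ and $c_1$ denote positive constants that may change from line to line, and $g_t=\nabla C(w_t)$.

### 5.1 Profiles

**Lemma 1** *For a regular cost and a slow schedule, the algorithm settles on the set of critical points.*

*Proof.* Since the Hessian is bounded, for large $t$ we have

$$C(w_{t+1})\le C(w_t)-\tfrac12\epsilon_t|g_t|^2+A\epsilon_t^2+\Delta_t, \tag{7}$$

where $E_t(\Delta_t)=0$ and $E_t(\Delta_t^2)\le A(\epsilon_t|g_t|^2+\epsilon_t^2)$. As $\sum\epsilon_t^2=\infty$, the strong law for martingales gives, almost surely,

$$\sum_{s<t}\Delta_s=o\Big(\sum_{s<t}(\epsilon_s|g_s|^2+\epsilon_s^2)\Big).$$

The cost is bounded below, so $\sum_{s<t}\epsilon_s|g_s|^2=O(\sum_{s<t}\epsilon_s^2)$. By (3) the rates are slowly varying, and the last sum is $O(t\epsilon_t^2)$. Hence $t^{-1}\sum_{s<t}|g_s|^2=O(\epsilon_t)$. Finally, $|\nabla C|$ is bounded away from $0$ outside any neighborhood of the critical points. ∎

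Fix $T>0$. Consider a sequence of finite runs of (1) with the same cost and arbitrary initial laws. Their noises satisfy the assumptions of the theorem being proved, with common constants. Each run has $N$ steps and deterministic rates $\epsilon(1+o(1))$, uniformly over the run. Along the sequence,

$$\epsilon\to0,\qquad\liminf\ \epsilon\log N>T.$$

Let $\mu$ be the average of the laws of $w_0,\dots,w_{N-1}$. After extracting a subsequence, $-\epsilon\log\mu(U)$ has a limit $\ell(U)\in[0,\infty]$ for every open ball $U$ with rational center and radius. We call

$$W(x)=\min\Big(T,\ \sup_{U\ni x}\ell(U)\Big)$$

a *profile*. It is lower semicontinuous, with values in $[0,T]$.

Let $\varphi$ be continuous. The definition gives, for every neighborhood $U$ of a point $x$ with $W(x)<T$,

$$\liminf\ \epsilon\log\int_Ue^{\varphi/\epsilon}d\mu\ \ge\ \varphi(x)-W(x). \tag{8}$$

A finite covering gives, for every compact set $Z$,

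$$\limsup\ \epsilon\log\int_Ze^{\varphi/\epsilon}d\mu\ \le\ \max_Z\,(\varphi-W). \tag{9}$$

The *drift* of a bounded function $F\ge0$ is $D_tF=E_t(F(w_{t+1}))-F(w_t)$. By telescoping,

$$\Big|\frac1N\sum_{t<N}E(D_tF)\Big|\le\frac{\sup F}{N}. \tag{10}$$

If $\psi$ is Lipschitz and $C^1$, then, uniformly for $w_t$ in a compact set,

$$E_t\big(e^{(\psi(w_{t+1})-\psi(w_t))/\epsilon}\big)=e^{\Lambda_t(p)-p\cdot g_t}+o(1),\qquad p=\nabla\psi(w_t). \tag{11}$$

Indeed, the exponent on the left tends to $-p\cdot(g_t+\xi_t)$ uniformly for bounded $\xi_t$. It never exceeds $A(1+|\xi_t|)$, so (2) controls the large values of $\xi_t$.

**Lemma 2** *Let $\mathcal A$ be a set of critical points. Suppose that every profile is positive at every critical point outside $\mathcal A$. If the schedule is slow with constant $2T$, the algorithm settles on $\mathcal A$.*

*Proof.* Fix a critical point $y\notin\mathcal A$ and $\eta>0$. Let $Y_j(r)$ be the fraction of the times $j^2\le t<(j+1)^2$ at which $|w_t-y|<r$. We claim that, for some $r>0$ and all large $j$, we have $E_{j^2}(Y_j(r))\le\eta$ almost surely.

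Otherwise there are $r_n\to0$ and $j_n\to\infty$ such that the event $\{E_{j_n^2}(Y_{j_n}(r_n))>\eta\}$ has positive probability. Condition on this event and keep the corresponding $2j_n+1$ steps. By (3), this is a sequence of runs of the kind considered above. Each ball containing $y$ eventually has mass at least $\eta$. We get a profile with $W(y)=0$, a contradiction.

The strong law for martingales gives

$$\sum_{j\le n}(2j+1)\big(Y_j(r)-E_{j^2}(Y_j(r))\big)=o(n^2)$$

almost surely. The upper limit of the fraction of time spent within distance $r$ of $y$ is therefore at most $\eta$. By Lemma 1, the same holds for a fixed closed ball around $y$ containing no other critical point. Now let $\eta\to0$. ∎

**Lemma 3** *Let $\Omega'$ be open. Let $\Lambda_-$ be continuous, with $\Lambda_-(0)=0$ and $\Lambda_t\ge\Lambda_-$ whenever $w_t\in\Omega'$. Suppose that the sets*

$$P(x)=\{p:\ \Lambda_-(p)\le p\cdot\nabla C(x)\},\qquad x\in\Omega',$$

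*are convex and locally uniformly bounded. Then every profile is locally Lipschitz on $\Omega'$. Along any $C^1$ curve $\gamma$ in $\Omega'$, for almost every $u$,*

$$(W\circ\gamma)'(u)=p\cdot\gamma'(u)\quad\text{for some }p\in P(\gamma(u)). \tag{12}$$

*Proof.* Let $p$ be a subgradient of $W$ at $x\in\Omega'$, meaning that $W(x')\ge W(x)+p\cdot(x'-x)+o(|x'-x|)$. We first show that $p\in P(x)$.

Near $x$ there is a $C^1$ function $\varphi$ with $\varphi(x)=W(x)$, $\nabla\varphi(x)=p$, and $\varphi<W$ elsewhere (Rockafellar and Wets, 1998, Proposition 8.5). Since $W\ge0$, a cutoff extends $\varphi$ to $\mathbb R^d$ with the same properties and with $\varphi=-1$ outside a compact set.

If $W(x)=T$, then $x$ maximizes $\varphi$, and $p=0\in P(x)$. Suppose that $W(x)<T$ and $p\notin P(x)$, and put $F=e^{\varphi/\epsilon}$. By (11), for small $\epsilon$ we have $D_tF\ge c_1F(w_t)$ when $w_t$ lies in a small open neighborhood $U$ of $x$. Elsewhere $D_tF\ge-F(w_t)$. Thus (10) gives

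$$c_1\int_UF\,d\mu\le\int_{U^c}F\,d\mu+\frac{e^{T/\epsilon}}N .$$

The right side is exponentially small in $1/\epsilon$, by (9) and the choice of $N$. By (8) the left side is not. Hence $p\in P(x)$.

Next suppose that all $p\in P(x')$ satisfy $|p|<L$ for $x'$ in the closed ball of radius $2r$ around $x$, and that this ball lies in $\Omega'$. Choose a smooth $\rho$ with $\rho'\ge L$, $\rho(u)=Lu$ on $[0,r]$, and $\rho(2r)>T$. The function $x'\mapsto W(x')+\rho(|x'-x|)$ attains its minimum over the ball at an interior point. This point is $x$, since otherwise $W$ would have a subgradient of norm at least $L$. Therefore $W(x)\le W(x')+L|x'-x|$ for $|x'-x|\le r$. As $r$ and $L$ can be chosen locally uniformly, $W$ is locally Lipschitz.

At points of differentiability we have $\nabla W(x)\in P(x)$. The Clarke gradient of $W$ at $x$ is the convex hull of the limits of nearby gradients. It lies in $P(x)$, because $P$ has convex values and a closed graph. Formula (12) is then the chain rule for this gradient (Clarke, 1983, Theorems 2.5.1 and 2.3.10). ∎

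### 5.2 Proof of Theorem 1

Choose $T>2G\operatorname{diam}(\Omega)/a$ such that the schedule is still slow with constant $2T$. Let $W$ be a profile vanishing at a critical point $b$. By Lemma 2, it is enough to prove that $b$ is a local minimum satisfying (6).

Call a component of $\{C<s\}$, with $s\le S^*$, a *valley of level $s$*. Each valley contains a local minimum, so there are finitely many valleys of each level.

**Step 1: the slope of the profile.** Since $\Lambda_t$ is convex and vanishes at $0$, assertion *i)* gives $\Lambda_t(p)\ge|p|\min(a|p|,2G)$ for all $p$ when $w_t\in\Omega$. Lemma 3 applies on $\Omega$, with

$$P(x)=\{p:\ a|p|^2\le p\cdot\nabla C(x)\}.$$

This set is a ball, and its points satisfy $a|p|\le|\nabla C(x)|$.

Put $V=aW$. By (12), $V$ is $G$-Lipschitz on $\Omega$, so that $W\le G\operatorname{diam}(\Omega)/a$ there. By (12) again, $C-V$ is nonincreasing along the flow $x'=-\nabla C(x)$.

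**Step 2: two minimum principles.** Let $f$ be either $C-V$ or $V-C/\kappa$. We show that for every valley $K$ and every $x\in K$,

$$f(y)\le f(x)\quad\text{for some critical point }y\in K. \tag{13}$$

For $f=C-V$, take for $y$ the limit of the flow started at $x$.

For $f=V-C/\kappa$, we may assume that $x$ is not critical. Lowering the level slightly, we may also assume that the level $s$ of $K$ is not a critical value. The valleys of level $s$ then have disjoint closures.

Fix $0<\theta<1/(\kappa a)$. There is a Lipschitz $C^1$ function $\psi$ that equals $\theta(C-s)$ near $\overline K$ and is nonnegative outside $K$. Put $\varphi=\min(\psi,0)$ and $F=e^{\varphi/\epsilon}$. For $w_t\in K$, the exponent on the right of (11) is at most

$$(\kappa a\theta^2-\theta)\,|g_t|^2,$$

whose coefficient is negative.

Let $Z$ be the set of points of $\overline K$ within distance $\delta$ of a critical point of $K$, with $\delta$ small enough that $x\notin Z$. We have $F\le e^{\psi/\epsilon}$, with equality on $K$. For small $\epsilon$, the drift of $F$ is therefore at most $-c_1F$ on $K\setminus Z$, and at most $AF$ on $Z$. Outside $K$ the drift is nonpositive, because $F$ takes its maximal value $1$ there. Thus (10) gives

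$$c_1\int_{K\setminus Z}F\,d\mu\le A\int_ZF\,d\mu+\frac1N .$$

By (8) and (9),

$$\varphi(x)-W(x)\le\max\Big(\max_Z(\varphi-W),\,-T\Big).$$

The left side is at least $-2G\operatorname{diam}(\Omega)/a>-T$, so the term $-T$ can be dropped. Letting $\delta\to0$ and then $\theta\to1/(\kappa a)$ proves (13).

In (13) we can moreover take $y$ to be a local minimum of $C$. Among the critical points of $K$ with the least value of $f$, choose $y$ with the least cost. If $y$ is not a local minimum, it is a limit of points $x_n\in K$ with $C(x_n)<C(y)$. Apply (13) to $x_n$ in its valley of level $C(y)$. This gives critical points $y_n\in K$ with $C(y_n)<C(y)$ and $f(y_n)\le f(x_n)$. One of them occurs infinitely often, and it contradicts the choice of $y$.

By continuity, these conclusions extend to $\overline K$. Hence, for every valley $K$ of level $s$ and every $x\in\partial K$, there are local minima $i,i'\in K$ with

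$$V(i)+\frac{s-C(i)}\kappa\ \le\ V(x)\ \le\ V(i')+s-C(i'). \tag{14}$$

A critical point that is not a local minimum lies on the boundary of a valley. The left inequality shows that $V$ is positive there. So $b$ is a local minimum.

**Step 3: merging valleys.** If $b$ is a global minimum, there is nothing more to prove. Otherwise put $S=S(b)$, and let $K_b$ be the component of $\{C\le S\}$ containing $b$.

Local minima are strict, since critical points are isolated. A local minimum of cost $s$ is thus an isolated point of $\{C\le s\}$. In particular, all local minima $i$ of $K_b$ have $C(i)<S$, and we may define

$$\lambda(i)=\log\big(S-C(i)+V(i)\big).$$

Call *cluster* the set of local minima of a component of $\{C\le s\}$ contained in $K_b$, where $s\le S$. We claim that *the values of $\lambda$ on a cluster of $r$ minima lie in an interval of length $(r-1)\log\kappa$.*

We use induction on $r$, the case $r=1$ being trivial. For $r\ge2$, let $s$ be the least level at which the cluster lies in one component of $\{C\le s\}$. This level exists because a decreasing intersection of compact connected sets is connected. The local minima of that component are exactly those of the cluster.

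The component contains no local minimum of cost $s$, so it is the union of the closures of valleys $K_1,\dots,K_l$ of level $s$. The minima of each $K_j$ are joined by paths inside $K_j$, and hence form a cluster of lower level. By the choice of $s$, we have $l\ge2$. Let $I_j$ be the smallest interval containing the values of $\lambda$ at the minima of $K_j$.

Suppose that $x\in\partial K_j\cap\partial K_{j'}$. Apply the left inequality of (14) in $K_j$ and the right one in $K_{j'}$. We obtain minima $i\in K_j$ and $i'\in K_{j'}$ with

$$s-C(i)+V(i)\le\kappa V(x)\le\kappa\big(s-C(i')+V(i')\big).$$

Adding $S-s\le\kappa(S-s)$ gives $\lambda(i)\le\lambda(i')+\log\kappa$. The same holds with $j$ and $j'$ exchanged, so the distance between $I_j$ and $I_{j'}$ is at most $\log\kappa$.

The graph joining two valleys when their closures meet is connected. Add the valleys one at a time along a spanning tree. By the induction hypothesis, all the $I_j$ fit in an interval of length

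$$\sum_j|I_j|+(l-1)\log\kappa\ \le\ (r-l)\log\kappa+(l-1)\log\kappa .$$

This proves the claim.

Apply it to the cluster of $K_b$, which contains $b$ and a global minimum $b^*$. Since $V(b)=0$ and $V(b^*)\ge0$,

$$S-\min C\le e^{\lambda(b^*)}\le\kappa^{m(b)-1}e^{\lambda(b)}=\kappa^{m(b)-1}\,(S-C(b)).$$

This is (6). ∎

### 5.3 Proof of Theorem 2

We build a chain of wells in which every barrier has a cold side and a hot side, as in (Landauer, 1975; Büttiker, 1987). Here the noise is the same everywhere, so the two temperatures must be produced by the shape of the cost.

**Step 1: a cold slope and a hot slope.** The function $\Lambda$ is smooth and strictly convex, with $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$. On each bounded set it is at least a positive multiple of $|p|^2$.

Choose nonzero vectors $p_-$ and $p_+$ whose temperatures $\tau_\pm=\tau(p_\pm)$ satisfy

$$\tau_+>k\,\tau_- . \tag{15}$$

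We may assume that $p_-$ minimizes $\Lambda$ on the sphere of radius $|p_-|$, and that $p_+$ maximizes $\Lambda$ on the sphere of radius $|p_+|$. Put

$$n_\pm=p_\pm/|p_\pm|,\qquad g_\pm=\Lambda(p_\pm)/|p_\pm|=\tau_\pm|p_\pm| .$$

By extremality, $\nabla\Lambda(p_\pm)=g'_\pm n_\pm$ for some numbers $g'_\pm$. By strict convexity, $g'_\pm>g_\pm$.

Let $\mathcal O$ be the set of vectors $v$ such that $\Lambda(p)-p\cdot v\to\infty$ as $|p|\to\infty$. This set is convex. A convex function tending to infinity grows at least linearly, so $\mathcal O$ is open, and the sets $P_v=\{p:\Lambda(p)\le p\cdot v\}$ are locally uniformly bounded on it.

By strict convexity, $\mathcal O$ contains every value of $\nabla\Lambda$. For some $\delta>0$, it therefore contains the compact set

$$\mathcal G=\{|v|\le\delta\}\ \cup\ [0,g_-]\,n_-\ \cup\ [0,g_+]\,n_+ .$$

The quadratic lower bound on $\Lambda$ gives a constant $L$ such that

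$$|p|\le L|v|\qquad\text{for } v\in\mathcal G,\ p\in P_v. \tag{16}$$

For $v=g_+n_+$ and $p\in P_v$, convexity gives

$$g_+\,p\cdot n_+\ \ge\ \Lambda(p)\ \ge\ g_+|p_+|+g'_+\,(p\cdot n_+-|p_+|).$$

Since $g'_+>g_+$, it follows that

$$p\cdot n_+\le|p_+|. \tag{17}$$

Choose orthonormal coordinates with $e_1=n_-$. Since $d\ge2$, there is a smooth path of rotations $R(u)$, $u\ge0$, that is constant on $[0,1]$, equals the identity for $u\ge2$, and satisfies $R(0)n_+=-e_1$. For every $r>0$, the *twist* $x\mapsto R(|x|/r)\,x$ is a diffeomorphism preserving $|x|$. Its derivative and that of its inverse are bounded by a constant $\Gamma\ge1$ independent of $r$.

**Step 2: the cost.** Put $T=c/2$. Choose $0<h<T\tau_-$, and let $h_j=hk^{j-m}$. By (15), there is $\eta\in(0,1)$ such that

$$\frac{(1-\eta)^2}{\tau_-}>\frac k{\tau_+}+L\Gamma^2(1+k)\,\eta. \tag{18}$$

Take a smooth function $f$ on the line with nondegenerate minima $x_j$ and maxima $y_j$, and no other critical point, such that

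$$x_1<y_1<x_2<\dots<y_{m-1}<x_m,\qquad f(x_j)=-h_j,\qquad f(y_j)=0 .$$

Let $|f'|=1$ outside a bounded interval. For each $j<m$ we impose two further conditions.

- On $[x_j,y_j]$ we have $f'\le g_-$. Equality holds on an interval $[\alpha_j,\beta_j]$, the *cold ramp*, over which $f$ rises by $(1-\eta)h_j$.
- The interval $(y_j,x_{j+1})$ contains an interval $[o_j-2r_j,\,o_j+2r_j]$. On $[o_j-r_j,\,o_j+r_j]$ we have $|f'|\le g_+$. Equality holds on a subinterval, the *hot ramp*, over which $f$ falls by $(1-\eta)h_{j+1}$. On the rest of $[y_j,x_{j+1}]$ we have $|f'|\le\delta/\Gamma$.

These conditions are compatible, because the remaining pieces may be as long and as flat as we like.

Let $\Psi$ act as the twist with parameter $r_j$ around each point $o_je_1$, and as the identity outside the balls of radius $2r_j$ around these points. Define

$$C=C_0\circ\Psi,\qquad C_0(w)=f(w^{(1)})+\tfrac12\sum_{i\ge2}(w^{(i)})^2,$$

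where $w^{(i)}$ denotes the $i$-th coordinate.

This cost is regular, and $\partial C/\partial w^{(1)}$ is bounded. Its critical points are the minima $b_j=x_je_1$ and the saddles $y_je_1$. Its sublevel sets are diffeomorphic images of those of $C_0$. Hence $S(b_1)=0$ and $q(b_1)=k^{1-m}$. Properties *i)* and *ii)* follow.

Let $W$ be a profile. Lemma 3 applies with $\Lambda_-=\Lambda$ on the open set $\Omega'=\{\nabla C\in\mathcal O\}$. Fix $j<m$.

**Step 3: the top of the cold ramp is rarely visited.** Put $p=(1-\eta)p_-$ and

$$H=|p|\,(\beta_j-\alpha_j)=(1-\eta)^2h_j/\tau_-<T .$$

Let $\varphi(w)$ be $|p|(w^{(1)}-\beta_j)$ truncated to $[-H,0]$, and let $F=e^{\varphi/\epsilon}$.

In the slab $\alpha_j<w^{(1)}<\beta_j$ we have $\partial C/\partial w^{(1)}=g_-$. Strict convexity gives $\Lambda(p)<(1-\eta)\Lambda(p_-)=|p|g_-$. Moreover, for all $w$,

$$F(w)\le e^{|p|(w^{(1)}-\beta_j)/\epsilon}+e^{-H/\epsilon}.$$

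For small $\epsilon$, the drift of $F$ in the slab is therefore at most $-c_1F+e^{-H/\epsilon}$. To the right of the slab it is nonpositive, since $F=1$ there. To the left it is at most $Ae^{-H/\epsilon}$, by (2) and the bound on $\partial C/\partial w^{(1)}$. Thus (10) gives

$$c_1\int_{\text{slab}}F\,d\mu\le Ae^{-H/\epsilon}+\frac1N .$$

By (8), $W\ge H+\varphi$ at the points of the slab where $W<T$. The same inequality is trivial where $W=T$. Since $W$ is continuous at $\beta_je_1\in\Omega'$, we obtain

$$W(\beta_je_1)\ge(1-\eta)^2h_j/\tau_- . \tag{19}$$

**Step 4: it is easily reached from the next well.** Follow the curve $\gamma(u)=\Psi^{-1}(ue_1)$ as $u$ decreases from $x_{j+1}$ to $\beta_j$. The gradient of $C$ along this curve stays in $\mathcal G$:

- for $|u-o_j|\le r_j$, the velocity is $n_+$ and $\nabla C=|f'(u)|\,n_+$;
- on the rest of $[y_j,x_{j+1}]$, we have $|\nabla C|\le\Gamma|f'(u)|\le\delta$;
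- on $[\beta_j,y_j]$, we have $\nabla C=f'(u)\,n_-$.

We may thus use (12). The hot ramp has length at most $h_{j+1}/g_+$. By (17), $W$ increases along it by at most $|p_+|h_{j+1}/g_+=h_{j+1}/\tau_+$.

Elsewhere, (16) bounds the rate of increase of $W$ by $L\Gamma^2|f'(u)|$. The total variation of $f$ over these pieces is at most $\eta(h_j+h_{j+1})$. Since $h_{j+1}=kh_j$,

$$W(\beta_je_1)\le W(b_{j+1})+\Big(\frac k{\tau_+}+L\Gamma^2(1+k)\,\eta\Big)h_j .$$

Comparing with (18) and (19) gives $W(b_{j+1})>0$. Starting the curve at $u=y_j$ gives $W(y_je_1)>0$ in the same way.

Every profile is therefore positive at every critical point other than $b_1$. Lemma 2 proves *iii)*. ∎

### 5.4 Proof of Theorem 3

Let $\Pi_\epsilon$ be the transition kernel of the algorithm with constant rate $\epsilon$, and let $Y=e^{C-\min C}$. For small $\epsilon$, Taylor's formula and Gaussian integration give

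$$\Pi_\epsilon Y\le Y\exp\big(-\tfrac12\epsilon|\nabla C|^2+A\epsilon^2\big),\qquad\text{hence}\qquad\Pi_\epsilon Y\le(1-c_1\epsilon)Y+A\epsilon .$$

Condition on the state at a fixed late time. Then $E(Y(w_t))$ stays bounded. So does $E(|g_t|^2)$, because $|\nabla C|^2\le A(C-\min C)$.

Let $n=\lceil1/\epsilon\rceil$. We have $\Pi_\epsilon^nY\le e^{-c_1}Y+A$. Start from a point $w$ in a fixed sublevel set of $Y$, and consider the balls of radius $\epsilon$ around the points $(1-i/n)w$, for $0\le i\le n$. The transition density from one ball to the next is at least $c_1\epsilon^{-d}$. Hence $\Pi_\epsilon^n(w,\cdot)$ dominates $\alpha=e^{-A/\epsilon}$ times the uniform law on the ball of radius $\epsilon$ around $0$.

We use Harris' theorem in the form of (Hairer and Mattingly, 2011). Suppose that a kernel $\Pi$ satisfies $\Pi Y\le\rho Y+A_0$ with $\rho<1$. Suppose also that it dominates $\alpha$ times a fixed probability on $\{Y\le R\}$, where $R>2A_0/(1-\rho)$. Then it has a unique invariant law, and it contracts the total variation distance weighted by $1+\alpha Y/(2A_0)$ by a factor $1-c_2\alpha$. Here $c_2>0$ depends only on $\rho$, $A_0$ and $R$.

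It follows that $\Pi_\epsilon$ has an invariant law $\pi_\epsilon$, with $\int Y\,d\pi_\epsilon\le A$, and that

$$\|\Pi_\epsilon^N(w,\cdot)-\pi_\epsilon\|_{TV}\le A\,Y(w)\exp\big(-c_2\,e^{-A/\epsilon}\lfloor N/n\rfloor\big).$$

Take $\epsilon=\epsilon_t$ and $N=\lceil\sqrt t\,\rceil$. The exponential factor tends to $0$ when $c$ is large enough.

During the last $N$ steps before time $t$, we have $\epsilon_s/\epsilon_t=1+O(t^{-1/2})$. The relative entropy of the true Gaussian transition with respect to that of rate $\epsilon_t$ is then $O((1+|g_s|^2)/t)$. The expected sum over these steps is $O(t^{-1/2})$. By Pinsker's inequality and the previous bound, the total variation distance between the law of $w_t$ and $\pi_{\epsilon_t}$ tends to $0$.

It remains to locate $\pi_\epsilon$. Integrating (7) at the constant rate $\epsilon$ gives $\int|\nabla C|^2d\pi_\epsilon=O(\epsilon)$. So $\pi_\epsilon$ concentrates on the critical points as $\epsilon\to0$.

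Now $\pi_\epsilon$ is the measure $\mu$ of a stationary run of any length. If a weak limit of $\pi_\epsilon$ charges a critical point, some profile therefore vanishes at that point. By section 5.2 this point is a minimum satisfying (6). For the costs of section 5.3, it is $b_1$. ∎

## 6 Conclusion

Slow stochastic gradient descent does avoid very shallow minima when the temperatures of its noise are comparable. The guaranteed depth ratio is $\kappa^{1-m}$, and in dimension at least two no admissible law of additive noise does better. Among these laws, the rule that deeper minima are more probable fails for all but the isotropic Gaussians.

For non-Gaussian noise, our results concern the fraction of time spent near each minimum. We have proved convergence in probability of the last iterate only for Gaussian noise.

## References

Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. In *Proceedings of the 41st International Conference on Machine Learning*.

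Barron, E. N. and Jensen, R. (1990). Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians. *Communications in Partial Differential Equations*, 15.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*. Springer.

Bottou, L. (1991). Stochastic gradient learning in neural networks. In *Proceedings of Neuro-Nîmes 91*.

Büttiker, M. (1987). Transport as a consequence of state-dependent diffusion. *Zeitschrift für Physik B*, 68.

Chiang, T.-S., Hwang, C.-R., and Sheu, S.-J. (1987). Diffusion for global optimization in $\mathbb R^n$. *SIAM Journal on Control and Optimization*, 25.

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis.* Wiley.

Connors, D. P. and Kumar, P. R. (1989). Simulated annealing type Markov chains and their order balance equations. *SIAM Journal on Control and Optimization*, 27.

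Evans, L. C. and Ishii, H. (1985). A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities. *Annales de l'Institut Henri Poincaré, Analyse non linéaire*, 2.

Freidlin, M. I. and Wentzell, A. D. (1984). *Random Perturbations of Dynamical Systems.* Springer.

Gelfand, S. B. and Mitter, S. K. (1991). Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM Journal on Control and Optimization*, 29.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*. Birkhäuser.

Kushner, H. J. (1987). Asymptotic global behavior for stochastic approximation and diffusions with slowly decreasing noise effects. *SIAM Journal on Applied Mathematics*, 47.

Landauer, R. (1975). Inadequacy of entropy and entropy derivatives in characterizing the steady state. *Physical Review A*, 12.

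Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis.* Springer.

Shirokoff, D. and Zaleski, P. (2024). Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv preprint.

Yang, N., Zhang, Y., Ouyang, Q., Tang, C., and Tu, Y. (2026). Noise-driven exploration and transient freezing select flat minima in stochastic gradient descent. arXiv:2601.10962.

Ziyin, L., Li, B., Simon, J. B., and Ueda, M. (2021). SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774.
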